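# $XX^T$ matrices with weakly dependent entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=XX^T$, where $X$ is a real $p\times n$ random matrix and $p/n\to y\in(0,\infty)$. Bose and Sen obtained the limiting spectral distribution (LSD) of $S$ for independent entries whose scaled truncated moments converge and obey a Carleman condition. We extend their theorem to entries that may be dependent along both rows and columns and need have no moments. We assume convergence of local conditional characteristic functions, asymptotic conditional centering, and an anticlustering condition. The empirical spectral distribution then converges in probability, and almost surely if the rows have a fixed finite range of dependence. The limit is determined by matrix-valued distributional equations.

If the maximal correlation between sets of entries at distance $r$ is $o(1/r)$, only conditions on the laws of finite windows have to be checked. In particular, the LSD exists for every stationary, jointly regularly varying field of index $\alpha\in(0,2)$ with this mixing rate. It also exists for every stationary field with finite variance and trivial tail $\sigma$-field, without any mixing rate.

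## 1 Introduction

For a real symmetric $p\times p$ matrix with eigenvalues $\lambda_1,\dots,\lambda_p$, the *empirical spectral distribution* (ESD) is $p^{-1}\sum_i\delta_{\lambda_i}$. A non-random weak limit of ESDs, in probability or almost surely (a.s.), is called the *limiting spectral distribution* (LSD). Throughout, $X$ is a real $p\times n$ matrix whose law may depend on $n$, and $p/n\to y\in(0,\infty)$. We study the ESD $\mu_S$ of $S=XX^T$. The Marčenko–Pastur theorem [22] has been extended in two largely separate directions.

(a) *Independent entries with exploding moments.* When each row has a few entries of order one, the limit depends on more than the variance. Heavy tails were treated by Belinschi, Dembo and Guionnet [5]. Size-dependent i.i.d. entries were treated by Benaych-Georges and Cabanal-Duvillard [6], Noiry [24] and, without moment conditions, Jung [19]. Bose and Sen [9, Theorem 2.1] allow the law of an entry to depend on its position as well, which covers sparse matrices and variance profiles together. Their theorem is the one we improve.

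(b) *Dependent entries of size $n^{-1/2}$.* Here one expects the same limit as for Gaussian entries with the same covariance. Results of this kind cover Gaussian stationary fields [16], finite-range dependence [1], martingale-type entries [14], independent stationary rows [23], and polynomially decaying cumulants [13]. Banna, Merlevède and Peligrad [3] handle all square-integrable stationary fields that are functions of an i.i.d. field.

Less is known when exploding moments and dependence occur together. Independent columns with exchangeable coordinates appear in [6], and products with deterministic matrices in Male [21]. For finitely dependent heavy-tailed arrays, the extreme eigenvalues are studied in [4]. We know of no general LSD theorem in this situation. Large entries now arrive in clusters, and the LSD is no longer determined by the marginal laws and covariances (Section 3.2.4).

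Theorem 2.1 below is such a theorem, and Theorem 2.2 gives a mixing criterion for its hypotheses. They imply the convergence in [9, Theorem 2.1] and the existence of the LSD of $S$ for the fields of [3]. We do not consider the patterned matrices of [9].

The proof uses Lindeberg replacement [11] on blocks, as in [3]. The main difficulty is that the blocks must be much larger than the gaps between them. Errors caused by dependence across a gap must therefore be bounded uniformly in the block size, which is the purpose of Lemma 3.2.

Several other ingredients are borrowed. The anticlustering condition is modelled on Davis and Hsing [12]. Exponential transforms of diagonal resolvent entries go back at least to [20], and the concentration arguments by rank are those of [7, 15]. The uniqueness proof adapts the monotonicity and mass-transport method used for matchings in [8].

## 2 Main results

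Write $x_e$, $e=(i,j)$, for the entries of $X$, with $x_e=0$ outside $[p]\times[n]$. Distances in $\mathbb Z^2$ are taken in the sup norm. Put

$$\tau(x)=\max(-1,\min(1,x)),\qquad \mathcal F_{e,m}=\sigma(x_{e'}:|e'-e|>m).$$

Let $\mathbb M_d$ be the real $d\times d$ matrices, indexed by $\{0,\dots,d-1\}^2$, with Hilbert–Schmidt inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Padding with zeros gives $\mathbb M_d\subset\mathbb M_{d+1}$. For $\theta\in\mathbb M=\bigcup_d\mathbb M_d$, write $\langle\theta,x\rangle_e=\sum_u\theta_ux_{e+u}$. For $(a,b)\in(0,1]^2$, let $e(a,b)=(\lceil pa\rceil,\lceil nb\rceil)$.

**Definition 2.1.** A *profile* is a family of functions $\psi_{a,b}:\mathbb M\to[0,\infty)$, measurable in $(a,b)$, such that for every $d$:

- $e^{-\psi_{a,b}}$ is, on $\mathbb M_d$, the characteristic function of a symmetric infinitely divisible law;
- $\kappa(a,b)=\sup\{\psi_{a,b}(\theta):\theta\in\mathbb M_d,\ |\theta|\le1\}$ is integrable.

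**Assumption D.** We have $M:=\sup_n n^{-1}\sum_e\mathbb E\tau(x_e)^2<\infty$. There are a profile $\psi$ and integers $r_n\to\infty$, $r_n=o(\sqrt n)$, such that the following hold.

(i) For each $\theta\in\mathbb M$, with $e=e(a,b)$,

$$\iint\mathbb E\Big|\,n\,\mathbb E\big[1-\cos\langle\theta,x\rangle_e\mid\mathcal F_{e,r_n}\big]-\psi_{a,b}(\theta)\Big|\,da\,db\to0 .$$

(ii) As $m\to\infty$,

$$\varepsilon_m:=\limsup_n\frac1n\sum_e\mathbb E\Big[\big(\mathbb E[\tau(x_e)\mid\mathcal F_{e,m}]\big)^2\Big]\to0 .$$

(iii) As $m\to\infty$,

$$\varepsilon'_m:=\limsup_n\frac1n\sum_e\mathbb E\Big[\tau(x_e)^2\min\Big(1,\sum_{m<|e'-e|\le2r_n}x_{e'}^2\Big)\Big]\to0 .$$

Conditions (i) and (ii) replace the even and odd moment conditions of [9]. Condition (iii) allows clusters of large entries but requires their diameters to be tight.

To describe the limit, fix $t>0$ and $d\ge1$. Let $\Gamma$ be a $d\times d$ matrix of independent standard normal variables, independent of everything else. We seek measurable families of laws of random matrices

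$$g_a=(t+\Sigma_a)^{-1},\qquad h_b=(t+\Sigma'_b)^{-1},$$

with $\Sigma_a,\Sigma_b'$ positive semidefinite, such that for almost all $a,b$ and all positive semidefinite $A\in\mathbb M_d$,

$$\begin{aligned}
\mathbb E e^{-\frac12\operatorname{Tr}A\Sigma_a}&=\exp\Big(-\frac1d\int_0^1\mathbb E\,\psi_{a,b}(A^{1/2}\Gamma h_b^{1/2})\,db\Big),\\
\mathbb E e^{-\frac12\operatorname{Tr}A\Sigma'_b}&=\exp\Big(-\frac yd\int_0^1\mathbb E\,\psi_{a,b}(g_a^{1/2}\Gamma A^{1/2})\,da\Big).
\end{aligned}\tag{2.1}$$

Lemmas 3.4 and 3.5 show that there is exactly one solution, up to null sets of $a$ and $b$. Put

$$s^{(d)}(t)=\frac1d\int_0^1\mathbb E\operatorname{Tr}g_a\,da .$$

**Theorem 2.1.** *Let $p/n\to y\in(0,\infty)$.*

*(a) If $X$ satisfies Assumption D, then $\mu_S$ converges weakly in probability to a non-random probability measure $\mu$. This measure depends only on $y$ and $\psi$, and is determined by*

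$$\int\frac{t}{t^2+\lambda}\,\mu(d\lambda)=\lim_{d\to\infty}s^{(d)}(t),\qquad t>0. \tag{2.2}$$

*(b) Suppose also that, for some fixed $m$, any two sets of rows at distance greater than $m$ are independent. Then the convergence holds a.s.*

*(c) Let $X$ be arbitrary, and let $X^{(k)}$, $k\ge1$, satisfy Assumption D, with LSDs $\mu^{(k)}$. Put $\delta_{n,k}=p^{-1}\sum_e\tau(x_e-x_e^{(k)})^2$, and suppose that*

$$\lim_k\limsup_n\mathbb P(\delta_{n,k}>\epsilon)=0\quad\text{for all }\epsilon>0 .$$

*Then $\mu^{(k)}$ converges weakly to a probability measure, and $\mu_S$ converges to that measure in probability. The convergence of $\mu_S$ holds a.s. if it does for every $X^{(k)}$ and $\lim_k\limsup_n\delta_{n,k}=0$ a.s.*

**Remark 2.1.** Suppose that the profile is additive, that is, $\psi_{a,b}(\theta)=\sum_u\psi^0_{a,b}(\theta_u)$. By the representation (3.5) below, diagonal matrices with independent entries drawn from the solution for $d=1$ solve (2.1). Thus $s^{(d)}=s^{(1)}$, and scalar equations suffice.

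For the second result, let $\rho(r)$ be the supremum of $|\operatorname{Corr}(\xi,\xi')|$ over all $n$ and all square-integrable functions $\xi,\xi'$ of two sets of entries at distance greater than $r$. This is the usual $\rho^*$-mixing coefficient, taken uniformly in $n$. It vanishes for independent entries.

**Theorem 2.2.** *Let $p/n\to y\in(0,\infty)$ and $r\rho(r)\to0$. Suppose that*

$$\sup_n\max_e n\,\mathbb E\tau(x_e)^2<\infty,\qquad \frac1n\sum_e(\mathbb E\tau(x_e))^2\to0,\tag{2.3}$$

*and that, for some profile $\psi$ and every $\theta\in\mathbb M$,*

$$n\,\mathbb E\big[1-\cos\langle\theta,x\rangle_{e(a,b)}\big]\to\psi_{a,b}(\theta)\quad\text{in }L^1(da\,db).\tag{2.4}$$

*Then Assumption D holds. Hence $\mu_S$ converges in probability to the measure in (2.2).*

**Remark 2.2.** Section 3.2.4 shows that neither (ii), nor (iii), nor the conditioning in (i) can be deleted from Assumption D. We do not claim that the rate in Theorem 2.2 is optimal, or that (a) always holds almost surely.

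## 3 Details for the $S$ matrix

We first fix notation, then apply the theorems to particular models, and finally give the proofs.

### 3.1 Preliminaries

Fix $t>0$. For a real $p\times n$ matrix $Z$, let $\tau Z$ be obtained by applying $\tau$ entrywise, and put

$$q(Z)=|\tau Z|^2,\qquad s_Z=\frac1p\operatorname{Tr}\,t(t^2+ZZ^T)^{-1}.$$

Note that $\min(1,|Z|^2)\le q(Z)$, and that $Z-\tau Z$ has at most $q(Z)$ nonzero entries. The operator norm is denoted by $\|\cdot\|$.

**Lemma 3.1.** *We have $|s_Z-s_{Z'}|\le\operatorname{rank}(Z-Z')/(pt)$. If $\delta=q(Z-Z')/p$, the Lévy distance between the ESDs of $(ZZ^T)^{1/2}$ and $(Z'Z'^T)^{1/2}$ is at most $\delta+\delta^{1/3}$.*

*Proof.* The Kolmogorov distance between these ESDs is at most $\operatorname{rank}(Z-Z')/p$. The cube of their Lévy distance is at most $|Z-Z'|^2/p$. See [2, Theorems A.44, A.37, A.38]. The first claim follows by integration by parts. For the second, pass from $Z'$ to $Z$ through $Z'+\tau(Z-Z')$. ∎

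**Resolvents.** Define

$$K(Z)=\begin{pmatrix}0&Z\\-Z^T&0\end{pmatrix},\qquad G(Z)=(t+K(Z))^{-1},\qquad F(Z)=\operatorname{Tr}G(Z)=2ps_Z+\frac{n-p}t .$$

Since $K(Z)$ is skew-symmetric, $\|G(Z)-\frac1{2t}\|\le\frac1{2t}$. We split increments of $F$ as

$$F(Z+U)-F(Z)=\ell(Z,U)+\Psi(Z,U),\qquad \ell(Z,U)=-\operatorname{Tr}\big[K(\tau U)G(Z)^2\big].\tag{3.1}$$

**Blocks.** Given $d$, put $P=\lfloor p/d\rfloor$ and $N=\lfloor n/d\rfloor$. Divide the upper left $Pd\times Nd$ corner into $d\times d$ blocks $c=(I,J)$. Let $o_c$ be the upper left position of $c$, let $X_c$ be the corresponding block of $X$, and put $\mathcal F_c=\mathcal F_{o_c,r_n}$. A matrix supported on one block is identified with an element of $\mathbb M_d$. Set

$$w_c(Z)^2=\sum_{k=1,2}\ \sum_{(i,j)\in c}\Big[(G(Z)^k)_{i,p+j}^2+(G(Z)^k)_{p+j,i}^2\Big].$$

Then

$$\sum_cw_c(Z)^2\le(p+n)(t^{-2}+t^{-4}).\tag{3.2}$$

**The comparison matrix.** Let $\psi_c$ and $\kappa_c$ be the averages of $\psi_{a,b}$ and $\kappa(a,b)$ over $(\frac{I-1}P,\frac IP]\times(\frac{J-1}N,\frac JN]$. Because $\sqrt{\psi_{a,b}}$ is subadditive,

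$$\psi_{a,b}(\theta)\le\kappa(a,b)(1+|\theta|)^2,\qquad\theta\in\mathbb M_d.\tag{3.3}$$

Thus $\psi_c$ is continuous, and is again the exponent of a symmetric infinitely divisible law. Let $Y$ be a $p\times n$ matrix, independent of $X$ and zero outside the blocks, whose blocks are independent and satisfy

$$\mathbb Ee^{\mathrm i\langle\theta,Y_c\rangle}=e^{-\psi_c(\theta)/n}.$$

### 3.2 Relation to existing results

#### 3.2.1 Independent entries

In [9, Theorem 2.1] the entries are independent, and their truncations $z_{ij}=x_{ij}\mathbf 1_{\{|x_{ij}|\le t_n\}}$ satisfy the following conditions.

- $n\mathbb Ez_{ij}^{2k}=g_{2k,n}(i/p,j/n)$, where the $g_{2k,n}$ are bounded, Riemann integrable and converge uniformly to $g_{2k}$.
- Each odd moment is uniformly $o(n^{-\alpha})$ for every $\alpha<1$. We read this as a bound on absolute values, which is how it is used there.
- With $M_{2k}=\sup g_{2k}$ and $M_{2k-1}=0$, the sums $\alpha_k=\sum_{\pi}\prod_{V\in\pi}M_{|V|}$ over partitions of $[2k]$ satisfy $\sum_k\alpha_{2k}^{-1/(2k)}=\infty$.

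We apply Theorem 2.2 to $(z_e)$. Condition (2.3) holds since $|\mathbb E\tau(z_e)-\mathbb Ez_e|\le\mathbb Ez_e^2=O(1/n)$.

The measure $n\mathbb E[z_e^2;\,z_e^2\in\cdot\,]$ on $[0,\infty)$ has $k$th moment $g_{2k+2,n}(i/p,j/n)$. For almost every $(a,b)$ and $e=e(a,b)+u$, with $u$ fixed, these moments converge to $m_k=g_{2k+2}(a,b)$. Since $m_{2k-1}\le M_{4k}\le\alpha_{2k}$,

$$m_{2k-1}^{-1/(4k-2)}\ge\min\big(1,\alpha_{2k}^{-1/(2k)}\big).$$

Carleman's criterion on the half-line therefore gives a weak limit $\nu_{a,b}$ of these measures. Independence and the bound $|1-\mathbb Ee^{\mathrm isz_e}|=o(n^{-1/2})$ now yield (2.4), by bounded convergence, with

$$\psi_{a,b}(\theta)=\sum_u\int\frac{1-\cos(\theta_u\sqrt v)}v\,\nu_{a,b}(dv).$$

The integrand is $\theta_u^2/2$ at $v=0$. Theorem 2.1(b) gives the a.s. convergence in part (a) of the Bose–Sen theorem. Theorem 2.1(c), with every $X^{(k)}=(z_e)$, gives its part (b).

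#### 3.2.2 Stationary entries with finite variance

**Corollary 3.1.** *Let $(\xi_e)_{e\in\mathbb Z^2}$ be stationary and centered, with finite variance. Suppose that $\bigcap_m\sigma(\xi_e:|e|>m)$ is trivial. Let $x_{ij}=\sigma(i/p,j/n)\xi_{ij}/\sqrt n$, where the function $\sigma$ is bounded and Riemann integrable. Then $\mu_S$ converges in probability. The limit depends only on $y$, $\sigma$ and the covariance function of $\xi$.*

*Proof.* Take any admissible $r_n$, and put $\psi_{a,b}(\theta)=\frac12\sigma(a,b)^2\mathbb E\langle\theta,\xi\rangle_0^2$. At interior continuity points of $\sigma$, with $e=e(a,b)$,

$$n(1-\cos\langle\theta,x\rangle_e)-\tfrac12\sigma(a,b)^2\langle\theta,\xi\rangle_e^2\to0\quad\text{in }L^1(\mathbb P).$$

Also $\sqrt n\,\tau(x_e)-\sqrt n\,x_e\to0$ in $L^2$, uniformly in $e$. Reverse martingale convergence, applied to $\langle\theta,\xi\rangle_0^2$ in $L^1$ and to $\xi_0$ in $L^2$, gives (i) and (ii). The inner sum in (iii) has expectation $O(r_n^2/n)\to0$, so (iii) follows from the integrability of $\xi_0^2$. ∎

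Tail-trivial fields need not be functions of i.i.d. fields [17, 18], so this corollary is not contained in [3].

Conversely, let $\xi$ be a centered, square-integrable, shift-equivariant function of an i.i.d. field. Conditioning $\xi_e$ on the i.i.d. variables within distance $k$ of $e$ gives finitely dependent $L^2$ approximations. Corollary 3.1, the ergodic theorem and Theorem 2.1(b),(c) then give a.s. convergence of $\mu_S$ for the fields of [3].

#### 3.2.3 Heavy-tailed entries

Let $(\xi_e)$ be stationary and jointly regularly varying with index $\alpha\in(0,2)$. Thus, with $n\mathbb P(|\xi_0|>a_n)\to1$, the measures $n\mathbb P((\xi_u/a_n)_{u\in\{0,\dots,d-1\}^2}\in\cdot\,)$ converge vaguely, away from the origin, to measures $\Pi_d$ that are homogeneous of degree $-\alpha$.

**Corollary 3.2.** *If such a field satisfies $r\rho(r)\to0$ and $x_e=\xi_e/a_n$, then $\mu_S$ converges in probability to the measure (2.2) with*

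$$\psi(\theta)=\int(1-\cos\langle\theta,U\rangle)\,\Pi_d(dU),\qquad\theta\in\mathbb M_d .$$

*For finitely dependent fields the convergence holds a.s.*

*Proof.* Karamata's theorem gives $n\mathbb E\tau(x_e)^2=O(1)$ and

$$\lim_{\delta\to0}\limsup_nn\,\mathbb E[x_e^2;|x_e|\le\delta]=0.$$

Together with vague convergence, this proves (2.4). Choose $\beta\in(\alpha/2,\alpha)$ with $\beta\le1$. Since $a_n=n^{1/\alpha+o(1)}$, we have $|\mathbb E\tau(x_e)|\le a_n^{-\beta}\mathbb E|\xi_0|^\beta=o(n^{-1/2})$. Apply Theorems 2.2 and 2.1(b). ∎

For i.i.d. fields this is the convergence result of [5].

#### 3.2.4 Sparse entries and the role of the assumptions

Let $\epsilon_{ij}$ be independent uniform signs, independent of the other variables. In the following examples $p^{-1}\mathbb E\operatorname{Tr}S^4$ is bounded, so second moments pass to any LSD.

**Clusters change the limit.** Let $B_{ij}$ be i.i.d. Bernoulli$(\lambda/n)$, and put $x_{ij}=\epsilon_{ij}\max(B_{ij},B_{i,j+l})$. For fixed $l\ge1$, Theorem 2.2 applies with

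$$\psi(\theta)=\lambda\sum_{u\in\mathbb Z^2}\big(1-\cos\theta_u\cos\theta_{u+(0,l)}\big).$$

The entries are uncorrelated, and

$$\frac1p\mathbb E\operatorname{Tr}S^2=\mathbb E\Big(\sum_jx_{1j}^2\Big)^2+(p-1)\sum_j(\mathbb Ex_{1j}^2)^2\to4\lambda+4(1+y)\lambda^2.\tag{3.4}$$

Independent entries with the same marginal law give $2\lambda+4(1+y)\lambda^2$ instead.

**Condition (iii) is needed.** In the same model, let $l\to\infty$ with $l=o(r_n)$. Then (ii) holds, and (i) holds with the profile of the independent model. Yet (3.4) remains true.

**Condition (ii) is needed.** With the same $l$, take $x_{ij}=(\xi_{ij}+\xi_{i,j+l})/\sqrt{2n}$, where the $\xi_{ij}$ are independent standard normal variables. Conditions (i) and (iii) hold with the Marčenko–Pastur profile $|\theta|^2/2$. The second moment tends to $1+3y/2$ rather than $1+y$.

**The conditioning in (i) is needed.** Take $x_{ij}=\epsilon_{ij}\zeta_i/\sqrt n$, where the $\zeta_i$ are bounded and i.i.d. with $\mathbb E\zeta_1^2=1<\mathbb E\zeta_1^4$. Conditions (ii), (iii) and (2.4) hold with the Marčenko–Pastur profile. The second moment tends to $\mathbb E\zeta_1^4+y$.

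### 3.3 Proofs for the $S$ matrix

Until the end of Section 3.3.1, $C$ denotes a constant depending only on $t$, $y$ and $M$. Further dependence is shown by subscripts. In particular, **$C$ does not depend on the block size $d$**.

**Lemma 3.2.** *For all $p\times n$ matrices $Z,U,W$:*

*(a) $|G(Z+U)^k-G(Z)^k|^2\le Cq(U)$ for $k=1,2$;*

*(b) $|\Psi(Z,U)|\le Cq(U)$;*

*(c) $|\Psi(Z+W,U)-\Psi(Z,U)|\le Cq(U)\min(1,|W|)$.*

*Proof.* The matrix $D_k=G(Z+U)^k-G(Z+\tau U)^k$ has rank at most $2kq(U)$ and norm at most $2t^{-k}$. Its trace norm and its squared Hilbert–Schmidt norm are therefore at most $Cq(U)$. Put $L=K(\tau U)$, so that $|L|^2=2q(U)$. The resolvent identity between $Z$ and $Z+\tau U$ now gives (a).

Applying that identity twice gives

$$\Psi(Z,U)=\operatorname{Tr}D_1+\operatorname{Tr}\big[G(Z)\,L\,G(Z+\tau U)\,L\,G(Z)\big],$$

which proves (b).

Differentiate this expression in $Z$, in the direction $W$. The first term has derivative $-\operatorname{Tr}[K(W)D_2]$. The derivative of the second is at most $3t^{-4}\|W\||L|^2$ in absolute value. Both are bounded by $Cq(U)\|W\|$. Integrate from $Z$ to $Z+W$, and use (b) when $|W|>1$, to obtain (c). ∎

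The next lemma explains why only cosines appear in Assumption D.

**Lemma 3.3.** *Fix $d$, $B\ge1$ and $\epsilon>0$. There are a finite set $\mathcal T\subset\mathbb M_d$, independent of $p$ and $n$, and measurable coefficients with $|\alpha_\theta(Z,c)|\le C_d$, such that for all $Z$ and all $U$ supported on a block $c$,*

$$\Big|\Psi(Z,U)-\sum_{\theta\in\mathcal T}\alpha_\theta(Z,c)(1-\cos\langle\theta,U\rangle)\Big|\le\epsilon q(U)+C_d\mathbf 1_{\{|U|>B\}}+C_{d,B}\,q(U)w_c(Z).$$

*Proof.* Let $\gamma_k$ be the compression of $G(Z)^k$ to the $2d$ indices belonging to the rows and columns of $c$. The pair $\gamma=(\gamma_1,\gamma_2)$ lies in the compact convex set

$$\mathcal C=\Big\{\gamma:\ \big\|\gamma_1-\tfrac1{2t}\big\|\le\tfrac1{2t},\ \|\gamma_2\|\le t^{-2}\Big\}.$$

With $K=K(U)$ regarded as a $2d\times2d$ matrix, the Woodbury formula gives

$$F(Z+U)-F(Z)=\Phi(U,\gamma):=-\operatorname{Tr}\big[K(1+\gamma_1K)^{-1}\gamma_2\big].$$

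The inverse exists for every $\gamma\in\mathcal C$. Indeed, the first constraint says that $\langle u,\gamma_1u\rangle\ge t|\gamma_1u|^2$ for all $u$. If $v=-\gamma_1Kv$, then $0=\langle Kv,v\rangle\le-t|v|^2$. Thus $\Phi$ is smooth near $\mathbb M_d\times\mathcal C$.

We have $\Psi=\Phi+\operatorname{Tr}[K(\tau U)\gamma_2]$. For $|U|\le1$ this equals $\operatorname{Tr}[K\gamma_1K(1+\gamma_1K)^{-1}\gamma_2]$, while $q(U)\ge1$ for $|U|\ge1$. Hence, for $|U|\le B$, the function $\Psi$ is Lipschitz in $\gamma\in\mathcal C$ with constant $C_{d,B}q(U)$.

Let $\gamma^0\in\mathcal C$ be obtained by deleting the off-diagonal $d\times d$ blocks of $\gamma_1$ and $\gamma_2$. Then $|\gamma-\gamma^0|=w_c(Z)$ and $\operatorname{Tr}[K(\tau U)\gamma_2^0]=0$. Therefore

$$|\Psi(Z,U)-\Phi(U,\gamma^0)|\le C_{d,B}\,q(U)w_c(Z),\qquad|U|\le B .$$

Conjugation by $\operatorname{diag}(I_d,-I_d)$ shows that $\Phi(U,\gamma^0)$ is even in $U$. It is also bounded by $2d/t$ on all of $\mathbb M_d$. To see this, add $U$ to $Z\oplus Z$, using rows of the first copy and columns of the second. The increment of $F$ is then exactly $\Phi(U,\gamma^0)$, and the resolvent changes by a matrix of rank at most $2d$ and norm at most $1/t$.

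Multiply $\Phi(\cdot,\gamma^0)$ by a smooth even cutoff with values in $[0,1]$, equal to one on $|U|\le B$ and supported in $|U|<2B$. Extend the product with period $4B$ in each coordinate. The resulting function $\varphi$ is even, vanishes at zero and is bounded by $2d/t$. Its Fourier series can thus be written as

$$\varphi(U)=\sum_\theta\alpha_\theta(1-\cos\langle\theta,U\rangle),\qquad|\alpha_\theta|\le2d/t.$$

Each derivative of $\varphi$ is bounded uniformly in $\gamma^0$. We can therefore choose one finite set $\mathcal T$ with $\sum_{\theta\notin\mathcal T}|\alpha_\theta|(2+|\theta|^2)\le\epsilon$ for all $Z$ and $c$. The omitted terms contribute at most $\epsilon q(U)$. On $|U|>B$, both $\Psi$ and $\varphi$ are bounded by $C_d$. ∎

We next study the system (2.1) and the matrix $Y$.

**Lemma 3.4.** *For every profile, $d\ge1$ and $t>0$, the system (2.1) has at most one solution.*

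*Proof.* On $\mathbb M_d$, the Lévy–Khintchine formula reads

$$\psi_{a,b}(\theta)=\tfrac12\mathbb E\langle\theta,\Xi_{a,b}\rangle^2+\int(1-\cos\langle\theta,U\rangle)\,\Pi_{a,b}(dU),$$

where $\Xi_{a,b}$ is a centered Gaussian matrix and $\Pi_{a,b}$ is a symmetric Lévy measure. We have $\mathbb E_\Gamma\cos\langle A^{1/2}\Gamma h^{1/2},U\rangle=e^{-\frac12\operatorname{Tr}AUhU^T}$. The first equation in (2.1) therefore says that

$$\Sigma_a\overset{\mathcal D}=\frac1d\int\mathbb E[\Xi_{a,b}h_b\Xi_{a,b}^T]\,db+\sum_kU_kh^{[k]}U_k^T.\tag{3.5}$$

Here $\Xi_{a,b}$ is independent of $h_b$, and $(b_k,U_k)$ is a Poisson process of intensity $d^{-1}db\,\Pi_{a,b}(dU)$. The marks $h^{[k]}$ are conditionally independent, with the laws of $h_{b_k}$. The second equation has the transposed form, with $y/d$ in place of $1/d$.

Since $1-tg_a=g_a\Sigma_a$, the Mecke formula gives

$$\mathbb E\operatorname{Tr}(1-tg_a)=\frac1d\int\Big\{\mathbb E\operatorname{Tr}(g_a\Xi_{a,b}h_b\Xi_{a,b}^T)+\int\mathbb E\operatorname{Tr}\big[1-(1+g_aUh_bU^T)^{-1}\big]\,\Pi_{a,b}(dU)\Big\}db,$$

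with $g_a,h_b,\Xi_{a,b}$ independent on the right. The matrices $gUhU^T$ and $hU^Tg U$ have the same eigenvalues. The same expression in braces thus occurs in the formula for $h_b$, and every solution satisfies

$$y\int\mathbb E\operatorname{Tr}(1-tg_a)\,da=\int\mathbb E\operatorname{Tr}(1-th_b)\,db.\tag{3.6}$$

Write $h\preceq\tilde h$ if, for almost every $b$, the two laws can be coupled so that $h_b\le\tilde h_b$ in the positive semidefinite order. Using the same Poisson points in (3.5) shows that both maps $h\mapsto g$ and $g\mapsto h$ defined by (2.1) reverse this order.

Start from $h=0$ and apply the maps alternately. The $h$-iterates increase and the $g$-iterates decrease, all in the compact set $\mathcal S=\{0\le g\le t^{-1}\}$. Their weak limits $(g^*,h^*)$ solve (2.1), by (3.3) and dominated convergence. Induction shows that any solution satisfies $h\succeq h^*$ and $g\preceq g^*$.

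On passing from $(g^*,h^*)$ to $(g,h)$, the left side of (3.6) can only increase and the right side can only decrease. So neither changes. Ordered matrices with equal expected traces are a.s. equal, and the two solutions coincide. ∎

**Lemma 3.5.** *The system (2.1) has a solution, and $s_Y\to s^{(d)}(t)$ in $L^2$.*

*Proof.* Discard the fewer than $d$ zero rows and columns outside the blocks. Let $g_I^n$ and $h_J^n$ be the diagonal blocks of $t(t^2+YY^T)^{-1}$ and $t(t^2+Y^TY)^{-1}$. Consider a subsequence along which

$$da\,\mathrm{Law}(g^n_{\lceil Pa\rceil})\quad\text{and}\quad db\,\mathrm{Law}(h^n_{\lceil Nb\rceil})$$

converge weakly on $[0,1]\times\mathcal S$. Disintegrate the limits into laws of matrices $g_a$ and $h_b$. We show that these solve (2.1).

Let $Y_I$ be the $I$th strip of $d$ rows, let $Y_{-I}$ consist of the other rows, and put $R=t(t^2+Y_{-I}^TY_{-I})^{-1}$. The Schur complement formula gives $g_I^n=(t+Y_IRY_I^T)^{-1}$.

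Fix a positive definite $A$. Put $\Theta=A^{1/2}\Gamma'R^{1/2}$, where $\Gamma'$ is an independent standard Gaussian $d\times Nd$ matrix, and let $\Theta_J$ be its blocks. Computing $\mathbb Ee^{\mathrm i\langle\Theta,Y_I\rangle}$ in two ways gives

$$\mathbb Ee^{-\frac12\operatorname{Tr}A((g_I^n)^{-1}-t)}=\mathbb E\exp\Big(-\frac1n\sum_J\psi_{(I,J)}(\Theta_J)\Big).\tag{3.7}$$

Let $\mathcal B$ be the separable Banach space of continuous complex functions on $\mathbb M_d$ that are $o(|\theta|^3)$ at infinity, with norm $\sup|\phi(\theta)|/(1+|\theta|)^3$. We claim that, for $\phi\in L^1([0,1];\mathcal B)$,

$$\max_I\mathbb E\Big|\int\phi_b(\Theta_{\lceil Nb\rceil})\,db-\int\mathbb E\phi_b(A^{1/2}\Gamma h_b^{1/2})\,db\Big|\to0.\tag{3.8}$$

By Gaussian moment bounds, both integrals are bounded in mean by a constant times the norm of $\phi$. Trigonometric polynomials are dense in $\mathcal B$. It therefore suffices to take $\phi_b(\theta)=u(b)e^{\mathrm i\langle W,\theta\rangle}$ with $u$ continuous.

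Given $R$, the covariance of $e^{\mathrm i\langle W,\Theta_J\rangle}$ and $e^{\mathrm i\langle W,\Theta_{J'}\rangle}$ is $O(|R_{JJ'}|)$. As $\sum_{J,J'}|R_{JJ'}|^2=O(N)$, the first integral in (3.8) has conditional variance $O(N^{-1/2})$. Its conditional mean is

$$\int u(b)\exp\big(-\tfrac12\operatorname{Tr}AWR_{\lceil Nb\rceil,\lceil Nb\rceil}W^T\big)\,db.\tag{3.9}$$

Changing one strip of rows changes $R$ by $O(1)$ in trace norm, and hence changes (3.9) by $O(1/N)$. By the Efron–Stein inequality, (3.9) has variance $O(1/N)$. Restoring strip $I$ replaces $R_{JJ}$ by $h_J^n$, again at a cost $O(1/N)$. Weak convergence now proves (3.8).

By (3.3), $\psi\in L^1([0,1]^2;\mathcal B)$. Its averages in $a$ over intervals of length $1/P$ converge to it in that space. Also $N/n\to1/d$. Thus the right side of (3.7), with $I=\lceil Pa\rceil$, converges in $L^1(da)$ to the first right side of (2.1).

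The function of $g_I^n$ on the left of (3.7) extends continuously to $\mathcal S$, with value zero at singular matrices. We may therefore pass to the limit for a countable dense set of $A$. Letting $A\to0$ shows that $g_a$ is a.s. invertible, and the first equation follows. The second follows by transposition, since $P/n\to y/d$.

By Lemma 3.4 the limit does not depend on the subsequence, so $\mathbb Es_Y\to s^{(d)}(t)$. Lemma 3.1 and the Efron–Stein inequality give $\operatorname{Var}s_Y\to0$. ∎

**Lemma 3.6.** *Suppose that Assumption D holds, fix $d$, and let $T$ be either $X$ or $Y$.*

*(a) For every $\theta\in\mathbb M_d$,*

$$\frac1n\sum_c\mathbb E\Big|\mathbb E[1-\cos\langle\theta,T_c\rangle\mid\mathcal F_c]-\frac{\psi_c(\theta)}n\Big|\to0.$$

*(b) $\lim_{B\to\infty}\limsup_nn^{-1}\sum_c\mathbb P(|T_c|>B)=0$.*

*(c) $\limsup_nn^{-1}\sum_c\mathbb Eq(T_c)\le14M$.*

*(d) If $\delta_c\ge0$ are uniformly bounded random variables with $n^{-2}\sum_c\mathbb E\delta_c\to0$, then*

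$$\frac1n\sum_c\mathbb E\big[\delta_c\,\mathbb E[q(T_c)\mid\mathcal F_c]\big]\to0 .$$

*Proof.* For $T=X$, restrict condition (i) to the positions $o_c$. This gives (a) with $\psi_c$ replaced by the average of $\psi$ over the $p^{-1}\times n^{-1}$ cell of $o_c$. The absolute differences between the two averages sum to $o(n^2)$. This is clear for continuous functions of $(a,b)$, and follows in general by $L^1$ approximation.

For $T=Y$, use $|1-e^{-v}-v|\le\min(v,v^2)$ for $v\ge0$, together with the uniform integrability of the cell averages $\kappa_c$.

For the other parts we use

$$\tau(x)^2\le7\int_0^1(1-\cos sx)\,ds,\qquad1-\cos sx\le2\tau(x)^2\quad(0\le s\le1).\tag{3.10}$$

Let $E_u$ be the matrix unit at position $u$. By dominated convergence, (a) can be integrated over $\theta=sE_u$, $0\le s\le1$. Comparing $Y$ with $X$ then gives (c). We also obtain

$$n\,\mathbb E[q(T_c)\mid\mathcal F_c]\le7d^2\kappa_c+\eta_c,\qquad\eta_c\ge0,\quad n^{-2}\sum_c\mathbb E\eta_c\to0.$$

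Uniform integrability proves (d).

Finally, $\mathbf 1_{\{|T_c|>B\}}\le q(dT_c/B)$. For $B\ge d$, the limit superior in (b) is therefore at most

$$C_d\sum_u\int_0^1\iint\psi_{a,b}(sdE_u/B)\,da\,db\,ds.$$

This tends to zero as $B\to\infty$, by dominated convergence. ∎

#### 3.3.1 Proof of Theorem 2.1

**(a)** Fix $1\le m<d$, and put $\beta(Z)=s_Z-s^{(d)}(t)$, so that $|\beta|\le1/t$. We prove that

$$\limsup_n\mathbb E\beta(X)^2\le C\Big(\frac md+\sqrt{\varepsilon_m}+\sqrt{\varepsilon'_m}\Big).\tag{3.11}$$

**Step 1 (Gaps and interpolation).** Call the upper left $(d-m)\times(d-m)$ part of a block its *core*. Distinct cores are at distance greater than $m$. Let $U_c$ and $V_c$ be $X_c$ and $Y_c$ with all entries outside the core set to zero. Put $X^\circ=\sum_cU_c$ and $Y^\circ=\sum_cV_c$.

Both $X-X^\circ$ and $Y-Y^\circ$ have rank at most $(p+n)m/d+2d$. By Lemmas 3.1 and 3.5, it suffices to bound $\mathbb E\beta(X^\circ)^2-\mathbb E\beta(Y^\circ)^2$.

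For a set $\mathcal J$ of blocks, put $Z=\sum_{c\in\mathcal J}U_c+\sum_{c\notin\mathcal J}V_c$. Let $Z^c$ be $Z$ with block $c$ set to zero, and define

$$\Delta(\mathcal J)=\sum_c\mathbb E\big[\beta(Z^c+U_c)^2-\beta(Z^c+V_c)^2\big].$$

Include each block in $\mathcal J$ independently with probability $v$. The derivative in $v$ of the resulting expectation of $\beta(Z)^2$ is the average of $\Delta(\mathcal J)$. Integration over $v\in[0,1]$ gives

$$|\mathbb E\beta(X^\circ)^2-\mathbb E\beta(Y^\circ)^2|\le\max_{\mathcal J}|\Delta(\mathcal J)|.$$

For each $n$, fix a maximizing set $\mathcal J$.

For $U$ supported on one block, (3.1) and Lemma 3.2(b) give $(F(Z^c+U)-F(Z^c))^2\le C_dq(U)$. Also, $V_c$ is symmetric and independent of $Z^c$, so $\mathbb E[\beta(Z^c)\ell(Z^c,V_c)]=0$. Expanding the squares and using Lemma 3.6(c), we obtain

$$\Delta(\mathcal J)=\frac1p\sum_c\mathbb E\Big[\beta(Z^c)\big\{\ell(Z^c,U_c)+\Psi(Z^c,U_c)-\Psi(Z^c,V_c)\big\}\Big]+o(1).\tag{3.12}$$

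**Step 2 (The linear term).** Lemma 3.2(a) gives $w_c(Z^c)^2\le2w_c(Z)^2+C(q(U_c)+q(V_c))$. By (3.2) and Lemma 3.6(c),

$$\limsup_n\frac1n\sum_c\mathbb Ew_c(Z^c)^2\le C.\tag{3.13}$$

The quantity $\ell(Z^c,U_c)$ is a linear form in the variables $\tau(x_e)$ with $e$ in the core of $c$. Its coefficient vector has norm at most $\sqrt2\,w_c(Z^c)$.

For each such $e$, the matrix $Z^c$ is measurable with respect to $\mathcal F_{e,m}\vee\sigma(Y)$. Inside the expectation we may therefore replace $\tau(x_e)$ by $\mathbb E[\tau(x_e)\mid\mathcal F_{e,m}]$. By the Cauchy–Schwarz inequality and (3.13), the linear terms contribute at most $C\sqrt{\varepsilon_m}+o(1)$ to (3.12) in absolute value.

**Step 3 (Removing nearby entries).** Obtain $\widehat Z^c$ from $Z^c$ by setting to zero every entry that comes from $X$ and lies within distance $r_n$ of $o_c$. Put $W_c=Z^c-\widehat Z^c$. Each entry of $X$ occurs in at most $(2r_n+1)^2$ of the $W_c$. Hence

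$$\frac1{n^2}\sum_c\mathbb Eq(W_c)\le\frac{M(2r_n+1)^2}n\to0.\tag{3.14}$$

For large $n$ and every $e$ in the core of $c$,

$$|W_c|^2\le\sum_{m<|e'-e|\le2r_n}x_{e'}^2 .$$

Lemma 3.2(c) and the Cauchy–Schwarz inequality give

$$\limsup_n\frac1n\sum_c\mathbb E|\Psi(Z^c,U_c)-\Psi(\widehat Z^c,U_c)|\le C\sqrt{M\varepsilon_m'}.$$

The corresponding sum for $V_c$ tends to zero. This follows from Lemma 3.2(c), the independence of $V_c$ and $W_c$, (3.14) and Lemma 3.6(d).

Moreover, $|\beta(Z^c)-\beta(\widehat Z^c)|\le Cr_n/n$ by Lemma 3.1. We can thus replace $Z^c$ by $\widehat Z^c$ throughout the $\Psi$-terms of (3.12), at a cost of at most $C\sqrt{\varepsilon'_m}+o(1)$.

**Step 4 (Exchanging the blocks).** We claim that

$$\frac1n\sum_c\mathbb E\Big[\beta(\widehat Z^c)\big\{\Psi(\widehat Z^c,U_c)-\Psi(\widehat Z^c,V_c)\big\}\Big]\to0.\tag{3.15}$$

The matrix $\widehat Z^c$ is measurable with respect to $\mathcal F_c\vee\sigma(Y_{c'}:c'\ne c)$. For a function of $X_c$ or of $Y_c$, conditioning on this $\sigma$-field is the same as conditioning on $\mathcal F_c$.

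Apply Lemma 3.3 to both terms in (3.15). The coefficients $\alpha_\theta(\widehat Z^c,c)$ are bounded and are the same for the two terms. The cosine terms therefore cancel in the limit, by Lemma 3.6(a) applied to the restriction of each $\theta$ to the core.

It remains to bound the three errors in Lemma 3.3. By (3.13), (3.14) and Lemma 3.2(a),

$$n^{-2}\sum_c\mathbb Ew_c(\widehat Z^c)^2\to0.$$

Since $w_c\le C_d$, Lemma 3.6(d) shows that the third error contributes $o(1)$. The first two contribute, in the limit, at most

$$C\epsilon+C_d\limsup_n\frac1n\sum_c\big[\mathbb P(|X_c|>B)+\mathbb P(|Y_c|>B)\big].$$

Let $\epsilon\to0$ and $B\to\infty$, and use Lemma 3.6(b). This proves (3.15), and hence (3.11).

**Step 5 (Passing to the limit).** Take $m=\lfloor\sqrt d\rfloor$. The right side of (3.11) then tends to zero as $d\to\infty$. Consequently $(s^{(d)}(t))_d$ is a Cauchy sequence, and $s_X$ converges to its limit in $L^2$.

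For $B\ge1$, delete the entries of $X$ that exceed $B$ in absolute value. The rank inequality and Markov's inequality give

$$\mathbb E\mu_S((L,\infty))\le\frac1p\sum_e\mathbb P(|x_e|>B)+\frac{B^2Mn}{pL}.$$

By Lemma 3.6(b) with $d=1$, the measures $\mathbb E\mu_S$ are tight. Their Stieltjes transforms converge on the negative half-line, so they converge to a probability measure $\mu$ satisfying (2.2).

Every subsequence has a further subsequence along which $s_X$ converges a.s. for all rational $t>0$. Along it, $\mu_S\to\mu$ a.s. This proves (a).

**(b)** For $d>m$, set $m$ consecutive rows out of every $d$ to zero. This changes $s_X$ by at most $C(m/d+d/p)$. The remaining $O(p/d)$ strips are independent, and changing one of them changes the transform by at most $d/(pt)$. McDiarmid's inequality and the Borel–Cantelli lemma give

$$\limsup_n|s_X-\mathbb Es_X|\le Cm/d\quad\text{a.s.}$$

Let $d\to\infty$, and use (a) for all rational $t>0$.

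**(c)** Push all spectral measures forward by $\lambda\mapsto\sqrt\lambda$. By Lemma 3.1, the Lévy distance between the measures of $X$ and $X^{(k)}$ is at most $\delta_{n,k}+\delta_{n,k}^{1/3}$. The triangle inequality shows that the images of the $\mu^{(k)}$ form a Cauchy sequence. They converge because the Lévy metric is complete. The same inequality gives both assertions about $\mu_S$. ∎

#### 3.3.2 Proof of Theorem 2.2

Constants may now depend on $\rho$ and on the first bound in (2.3). Since $r\rho(r)\to0$, we can choose $r_n\to\infty$ with $r_n=o(\sqrt n)$ and $\sqrt n\,\rho(r_n/2)\to0$. If $\xi$ depends on entries at distance greater than $r$ from those generating $\mathcal F$, then

$$\|\mathbb E[\xi\mid\mathcal F]-\mathbb E\xi\|_2\le\rho(r)\|\xi\|_2.\tag{3.16}$$

**Conditions (i) and (ii).** For $\xi=1-\cos\langle\theta,x\rangle_e$, condition (2.3) gives $\mathbb E\xi^2\le C_\theta/n$. Thus, for large $n$,

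$$n\,\mathbb E\big|\mathbb E[\xi\mid\mathcal F_{e,r_n}]-\mathbb E\xi\big|\le C_\theta\sqrt n\,\rho(r_n/2)\to0,$$

and (2.4) gives (i). Taking $\xi=\tau(x_e)$ in (3.16) gives $\varepsilon_m\le C\rho(m)^2$, which is (ii).

**Condition (iii).** For a set $A$ of positions, put $q_A=\sum_{e\in A}\tau(x_e)^2$. We first record a variance bound of Bradley's type [10]:

$$\operatorname{Var}q_A\le C\,\#A/n.\tag{3.17}$$

Choose $l_0$ with $\rho(l_0)\le1/2$. By splitting into residue classes, we may assume that distinct points of $A$ are at distance greater than $l_0$. Every partition $A=A'\cup A''$ then satisfies

$$\operatorname{Var}(q_{A'}+q_{A''})\le3\operatorname{Var}(q_{A'}-q_{A''}).$$

Averaging over all partitions bounds $\operatorname{Var}q_A$ by $3\sum_{e\in A}\operatorname{Var}(\tau(x_e)^2)$. This proves (3.17).

Now let $m\ge4l$. Tile $\mathbb Z^2$ by squares of side $4l$, with a uniformly random shift. Colour the tiles red or blue by fair coin tosses, independently of $X$. Let $A$ be the union of the central $2l\times2l$ squares of the red tiles, and let $B$ be the union of the blue tiles. The sets $A$ and $B$ are at distance greater than $l$, and each position belongs to $A$ with probability $1/8$.

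The annulus $H_e=\{e':m<|e'-e|\le2r_n\}$ does not meet the tile of $e$. Subadditivity of $\min(1,\cdot)$ and the symmetry of the colours give

$$\mathbb E_{\rm tiling}\big[\mathbf 1_{\{e\in A\}}\min(1,q_{H_e\cap B})\big]\ge\tfrac1{16}\min(1,q_{H_e}).$$

Cover the matrix by $O(n^2/r_n^2)$ disjoint squares $Q$ of side $r_n$, and let $Q^+$ be the $2r_n$-neighbourhood of $Q$. The expression under the limit superior in (iii) is at most

$$\frac{16}n\,\mathbb E_{\rm tiling}\sum_Q\mathbb E\big[q_{A\cap Q}\min(1,q_{B\cap Q^+})\big].$$

For a fixed tiling, both factors in each summand have mean and variance $O(r_n^2/n)$. For the variances, use (3.17) and $\min(1,v)^2\le v$. Each summand is therefore at most

$$C\Big(\frac{r_n^4}{n^2}+\rho(l)\frac{r_n^2}n\Big).$$

It follows that $\varepsilon'_m\le C\rho(l)$ whenever $m\ge4l$. This proves (iii) and the theorem. ∎

## References

[1] G. W. Anderson and O. Zeitouni. A law of large numbers for finite-range dependent random matrices. *Comm. Pure Appl. Math.* 61 (2008).

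[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[3] M. Banna, F. Merlevède and M. Peligrad. On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. *Stochastic Process. Appl.* 125 (2015).

[4] B. Basrak, Y. Cho, J. Heiny and P. Jung. Extreme eigenvalue statistics of $m$-dependent heavy-tailed matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 57 (2021).

[5] S. Belinschi, A. Dembo and A. Guionnet. Spectral measure of heavy tailed band and covariance random matrices. *Comm. Math. Phys.* 289 (2009).

[6] F. Benaych-Georges and T. Cabanal-Duvillard. Marčenko–Pastur theorem and Bercovici–Pata bijections for heavy-tailed or localized vectors. *ALEA* 9 (2012).

[7] C. Bordenave and A. Guionnet. Localization and delocalization of eigenvectors for heavy-tailed random matrices. *Probab. Theory Related Fields* 157 (2013).

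[8] C. Bordenave, M. Lelarge and J. Salez. Matchings on infinite graphs. *Probab. Theory Related Fields* 157 (2013).

[9] A. Bose and P. Sen. $XX^T$ matrices with independent entries. arXiv:2205.10811 (2022).

[10] R. C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.* 5 (1992).

[11] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34 (2006).

[12] R. A. Davis and T. Hsing. Point process and partial sum convergence for weakly dependent random variables with infinite variance. *Ann. Probab.* 23 (1995).

[13] L. Erdős, T. Krüger and D. Schröder. Random matrices with slow correlation decay. *Forum Math. Sigma* 7 (2019).

[14] F. Götze, A. Naumov and A. Tikhomirov. Limit theorems for two classes of random matrices with dependent entries. *Theory Probab. Appl.* 59 (2015).

[15] A. Guntuboyina and H. Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* 14 (2009).

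[16] W. Hachem, P. Loubaton and J. Najim. The empirical eigenvalue distribution of a Gram matrix: from independence to stationarity. *Markov Process. Related Fields* 11 (2005).

[17] C. Hoffman. A Markov random field which is $K$ but not Bernoulli. *Israel J. Math.* 112 (1999).

[18] F. den Hollander and J. E. Steif. On $K$-automorphisms, Bernoulli shifts and Markov random fields. *Ergodic Theory Dynam. Systems* 17 (1997).

[19] P. Jung. Lévy–Khintchine random matrices and the Poisson weighted infinite skeleton tree. *Trans. Amer. Math. Soc.* 370 (2018).

[20] O. Khorunzhy, M. Shcherbina and V. Vengerovsky. Eigenvalue distribution of large weighted random graphs. *J. Math. Phys.* 45 (2004).

[21] C. Male. The limiting distributions of large heavy Wigner and arbitrary random matrices. *J. Funct. Anal.* 272 (2017).

[22] V. A. Marčenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1 (1967).

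[23] F. Merlevède and M. Peligrad. On the empirical spectral distribution for matrices with long memory and independent rows. *Stochastic Process. Appl.* 126 (2016).

[24] N. Noiry. Spectra of Wishart matrices with size-dependent entries. arXiv:1710.06355 (2017).
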